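# RISK PARITY WEIGHTS BY A SINGLE CONTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-only portfolio with prescribed risk contributions is found by solving $Cx=b/x$, where $C$ is a symmetric positive definite matrix and $b$ is a positive vector. We give a one-paragraph proof that this equation has exactly one positive solution. Existence, positivity and uniqueness all come from one contraction of $\mathbb R^N$, without any optimization problem. We also rederive Spinu's bounds for his Newton algorithm, with $b$ scaled so that all $b_i\ge1$, without using the theory of self-concordant functions.

## 1. Introduction

Consider $N$ assets with a positive definite covariance matrix $C$. In a portfolio with weights $w$, asset $i$ accounts for the share $w_i(Cw)_i/w'Cw$ of the risk. Given budgets $b_i>0$ that add up to one, the *risk budget* problem asks for a portfolio with

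$$w_i>0,\qquad \sum_j w_j=1,\qquad w_i(Cw)_i=b_i\,w'Cw\quad(1\le i\le N). \tag{1}$$

Equal budgets give *risk parity*.

We write $\mathbb R^N_+=(0,\infty)^N$. Products, quotients, square roots and inequalities of vectors are read entry by entry. In terms of $x=w/\sqrt{w'Cw}$, the last condition in (1) becomes

$$Cx=b/x. \tag{2}$$

The following three statements are Theorem 1.1, Corollary 1.2 and Proposition 1.3 of Spinu [S13].

**Theorem 1.1.** *Let $C$ be a real symmetric positive definite $N\times N$ matrix and let $b\in\mathbb R^N_+$. Then exactly one $x^*\in\mathbb R^N_+$ satisfies (2).*

**Corollary 1.2.** *If in addition $\sum_i b_i=1$, then $w=x^*/\sum_i x_i^*$ is the one solution of (1).*

**Proposition 1.3.** *Under the assumptions of Theorem 1.1, each of the $2^N$ open orthants contains exactly one solution of (2).*

As a statement about matrix scaling, Theorem 1.1 goes back to Marshall and Olkin [MO68]. The usual proofs are variational. Spinu, following [BR12], minimizes a quadratic form plus a logarithmic barrier. Zhao [Z26, Thm 3.2] does the same and also treats certain singular matrices, which we do not. The shortest version we know maximizes $\prod_i x_i$ on an ellipsoid (see [A26, Prop. 1], written for equal budgets).

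These proofs have three steps. Compactness and the behavior at the boundary give an interior extremum. A first-order condition shows that it solves (2). A convexity or monotonicity argument then excludes other solutions. Among other approaches, O'Leary [O03] constructs the solution by a differential equation and also obtains Proposition 1.3. Fassino and Uberti [FU26] give sufficient conditions through a map on the simplex which, as they note, need not be a contraction.

The proof in Section 2 replaces the three steps by one. It needs no objective function, compactness argument, multiplier or separate uniqueness argument. Section 3 and the Appendix treat Spinu's algorithmic theorem and play no part in the proofs of the three statements above.

## 2. Proof of Theorem 1.1

The method is the contraction argument that Lions and Stampacchia [LS67] used for variational inequalities, with their projection replaced by the map $g^{-1}$ below. In optimization this is a forward–backward step [CW05]. The map $g^{-1}$ is the proximal map of the logarithmic barrier, which Richard and Roncalli [RR19, §A.4] use to compute risk budget portfolios. The ingredients are therefore known, but we have not seen them used to prove Theorem 1.1.

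We use Banach's fixed point theorem for the Euclidean norm: *if $T:\mathbb R^N\to\mathbb R^N$ is Lipschitz with a constant less than one, then $T$ has exactly one fixed point.*

*Proof of Theorem 1.1.* Divide $C$ and $b$ by the largest eigenvalue of $C$, which leaves (2) unchanged. The symmetric matrix $I-C$ now has its eigenvalues in $[0,1)$, so $\|I-C\|<1$. Write (2) as

$$g(x)=(I-C)x,\qquad\text{where } g(x):=x-b/x.$$

Each function $t\mapsto t-b_i/t$ maps $(0,\infty)$ onto $\mathbb R$ with slope greater than one. Hence $g:\mathbb R^N_+\to\mathbb R^N$ is a bijection whose inverse is $1$-Lipschitz in each coordinate, and so in the Euclidean norm. Therefore

$$T(x):=g^{-1}\big((I-C)x\big)$$

is a contraction of $\mathbb R^N$ with values in $\mathbb R^N_+$. Its fixed points are precisely the positive solutions of (2), and by Banach's theorem there is exactly one. □

**2.1. Proof of Corollary 1.2.** A positive vector $w$ satisfies the last condition in (1) if and only if $w/\sqrt{w'Cw}=x^*$. Since $(x^*)'Cx^*=\sum_i b_i=1$, this holds exactly for the positive multiples of $x^*$. The condition $\sum_j w_j=1$ selects one of them. □

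**2.2. Proof of Proposition 1.3.** The function $t\mapsto t-b_i/t$ also maps $(-\infty,0)$ onto $\mathbb R$ with slope greater than one. The proof of Theorem 1.1 thus applies with any open orthant as the domain of $g$. □

**2.3. Remark.** The proof also computes the solution. With $C$ and $b$ scaled as above, the quadratic formula gives

$$T(x)=\tfrac12\left(y+\sqrt{y^2+4b}\right),\qquad y=x-Cx.$$

If $\kappa$ is the condition number of $C$, then $\|I-C\|=1-1/\kappa$. Hence $\|T^k(x)-x^*\|\le(1-1/\kappa)^k\|x-x^*\|$ for every $x\in\mathbb R^N$ and $k\ge1$.

## 3. Newton's algorithm

**3.1. Preliminaries.** We now drop the scaling of Section 2. Multiplying $b$ by $t>0$ multiplies $x^*$ by $\sqrt t$, so we may assume that all $b_i\ge1$. For $x\in\mathbb R^N_+$ put

$$u(x)=Cx-b/x,\qquad H(x)=C+\operatorname{diag}(b/x^2).$$

These are the gradient and the Hessian of

$$F(x)=\tfrac12x'Cx-\sum_i b_i\log x_i.$$

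Since $H$ is positive definite and $u(x^*)=0$, the minimum of $F$ is $F(x^*)$. Let $\|v\|_C^2=v'Cv$ and $\|v\|_x^2=v'H(x)v$, and define

$$\Delta(x)=H(x)^{-1}u(x),\qquad \delta(x)=\|\Delta(x)/x\|_\infty,\qquad \lambda(x)=\sqrt{u(x)'\Delta(x)}=\|\Delta(x)\|_x.$$

**3.2. Convergence.** The analysis in [S13] draws on Nesterov's theory of self-concordant functions [N04, Chap. 4]. The three estimates we need are modeled on that theory. The Appendix derives them directly from one algebraic identity. Write $\omega(t)=t-\log(1+t)$, which is increasing for $t\ge0$.

**Lemma 3.1.** *Assume all $b_i\ge1$. Let $x\in\mathbb R^N_+$, and let $\Delta,\delta,\lambda$ be evaluated at $x$.*

*(a) The point $y=x-\Delta/(1+\delta)$ is positive, and $F(y)\le F(x)-\omega(\lambda)$.*

*(b) If $\lambda<1$, the point $y=x-\Delta$ is positive, and $\lambda(y)\le\lambda^2$.*

*(c) If $\lambda<1$, then $\|x-x^*\|_C\le\lambda/(1-\lambda)$.*

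The lemma yields [S13, Thm 3.4], with the additive constant $2.6$ lowered to $1$.

**Theorem 3.2.** *Let $C$ be symmetric positive definite with condition number $\kappa$, let all $b_i\ge1$, and let $0<Tol<1$. Put $S=\sum_i b_i$, $\lambda_*=0.95\cdot\frac{3-\sqrt5}{2}$ and $\mathbf 1=(1,\dots,1)'$. Starting from $x_0=\sqrt{S/(\mathbf 1'C\mathbf 1)}\;\mathbf 1$, run the following phases in order.*

- *Damped phase: as long as $\lambda(x)>\lambda_*$, replace $x$ by $x-\Delta(x)/(1+\delta(x))$.*
- *Quadratic phase: as long as $\lambda(x)>Tol$, replace $x$ by $x-\Delta(x)$.*

*All iterates are positive. The damped phase is empty or has fewer than $9.4\,S\log(\kappa N)$ steps. The quadratic phase is empty or has fewer than $\log_2\log_2(1/Tol)+1$ steps. The last iterate satisfies $\|x-x^*\|_C\le Tol/(1-Tol)$.*

*Proof.* We bound the initial gap as in [S13]. Let $\mu_1\le\mu_N$ be the extreme eigenvalues of $C$. From $(x^*)'Cx^*=S=x_0'Cx_0$ we get $\mu_1(x_i^*)^2\le S\le\mu_NN(x_0)_i^2$ for each $i$. Hence

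$$F(x_0)-F(x^*)=\sum_i b_i\log\frac{x_i^*}{(x_0)_i}\le\tfrac12S\log(\kappa N).$$

By (a), each damped step preserves positivity and lowers $F$ by at least $\omega(\lambda_*)>0.0532>1/18.8$. This gives the first count.

The quadratic phase starts with $\lambda\le\lambda_*<1/2$. By (b), after $j$ steps the iterate is positive and $\lambda<2^{-2^j}$. An $m$-th step is therefore taken only if $Tol<2^{-2^{m-1}}$, which gives the second count. At the end $\lambda\le Tol$, and (c) gives the error bound. □

## 4. Appendix

**4.1. Proof of Lemma 3.1.** We have $\|v\|_x^2=\|v\|_C^2+\sum_i b_iv_i^2/x_i^2$ and $b_i\ge1$. Thus

$$\|v\|_C\le\|v\|_x,\qquad \|v/x\|_\infty\le\|v\|_x, \tag{3}$$

and in particular $\delta\le\lambda$ at every point. The identity behind all three parts is

$$u(x)-u(y)=\Big(C+\operatorname{diag}\frac{b}{xy}\Big)(x-y),\qquad x,y\in\mathbb R^N_+. \tag{4}$$

(a) For $0\le h\le1/(1+\delta)$, the point $y_h=x-h\Delta$ satisfies $y_h\ge(1-h\delta)x>0$. By (4),

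$$-\frac{d}{dh}F(y_h)=\Delta'u(y_h)=\lambda^2-h\,\Delta'\Big(C+\operatorname{diag}\frac{b}{xy_h}\Big)\Delta\ \ge\ \lambda^2\Big(1-\frac{h}{1-h\delta}\Big)\ \ge\ 0.$$

Integrating only up to $1/(1+\lambda)$ and using $\delta\le\lambda$, we obtain

$$F(x)-F(y)\ge\int_0^{1/(1+\lambda)}\lambda^2\Big(1-\frac{h}{1-h\lambda}\Big)\,dh=\omega(\lambda).$$

(b) This calculation is of a kind familiar from interior point methods (cf. [RV92]). The point $y=x-\Delta$ is positive because $\delta\le\lambda<1$. Substituting $u(x)=H(x)\Delta$ in (4) gives

$$u(y)=\Big(\frac b{x^2}-\frac b{xy}\Big)\Delta=-\frac{b\,\Delta^2}{x^2y}.$$

Therefore

$$\lambda(y)^2=u(y)'\Delta(y)\le\delta(y)\sum_i b_i\frac{\Delta_i^2}{x_i^2}\le\lambda(y)\,\lambda^2.$$

(c) Let $e=x-x^*$ and $r=\|e\|_x$. By (3), $x^*\le(1+r)x$. Then (4) with $y=x^*$ and the Cauchy–Schwarz inequality give

$$\frac{r^2}{1+r}\le e'\Big(C+\operatorname{diag}\frac{b}{xx^*}\Big)e=e'u(x)=e'H(x)\Delta\le r\lambda.$$

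Hence $\|e\|_C\le r\le\lambda/(1-\lambda)$. □
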